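# The Price of Stationary Policies in Infinite-Horizon Average-Reward Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The known polynomial-time algorithms with $\widetilde O(\sqrt T)$ regret for average-reward linear MDPs of bounded span follow nonstationary plans. We determine what this nonstationarity is worth. It is needed for neither the regret bound nor the running time. We give a polynomial-time algorithm with the same regret that plays only $O(d^2\log\log T)$ deterministic stationary policies, whereas the best previous bound on the number of plans of any kind was $O(d\log T)$. What nonstationarity buys is exactly a factor of $d$. For large $T$, the least number of plans compatible with $\widetilde O(\sqrt T)$ regret is $\Theta(d^2\log\log T)$ for deterministic stationary plans and $\Theta(d\log\log T)$ for nonstationary ones. The dependence on $d$ is tight when rewards are noisy, and the dependence on $T$ is tight even when they are known. Our main tool is a clipping operation with several ceilings, each available at a price.

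## 1 Introduction

In infinite-horizon average-reward reinforcement learning, the learner follows a single trajectory that is never reset. When the Bellman optimality equation holds, some deterministic stationary policy is optimal. Finding such a policy with linear function approximation is difficult, because least-squares value iteration is neither monotone nor contractive.

The FOPO algorithm of Wei et al. [17] plays stationary policies, but it solves a fixed-point problem for which no efficient method is known. Hong, Chae, Zhang, Lee and Tewari [7] avoid the fixed point. They run clipped value iteration, play its iterates in reverse order, and plan again when the determinant of the covariance matrix doubles. The decision rule may then change at every step, and $O(d\log T)$ plans are computed. This raises a question:

> *What does a learner gain from nonstationary plans, and how many plans does it need with and without them?*

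We answer the question with three results.

1. Deterministic stationary policies attain the regret of [7], up to logarithmic factors, in polynomial time independent of the state space. Only $O(d^2\log\log T)$ of them are needed (Theorem 4).
2. With nonstationary plans, $O(d\log\log T)$ suffice (Theorem 7). This result is information-theoretic.
3. Both counts are optimal for large $T$, even if the learner knows the optimal gain (Theorem 8).

Section 2 defines the setting and the clipping operation. Sections 3 and 4 treat stationary and nonstationary plans, and Section 5 gives the lower bounds.

**Table 1.** Algorithms for average-reward linear MDPs, with $H=1+\mathrm{sp}(v^*)$.

| Algorithm | Regret $\widetilde O(\cdot)$ | Plans | Number of plans | Computation poly$(\cdot)$ |
|---|---|---|---|---|
| FOPO [17] | $H\sqrt{d^3T}$ | stationary | $d\log T$ | $T^d,A,d$ |
| $\gamma$-LSCVI-UCB [7] | $H\sqrt{d^3T}$ | nonstationary | $d\log T$ | $T,S,A,d$ |
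| $\gamma$-DC-LSCVI-UCB [8] | $H\sqrt{d^3T}$ | nonstationary | $T$ | $T,A,d$ |
| **Algorithm 1** | $H\sqrt{d^3T}$ | stationary | $d^2\log\log T$ | $T,A,d$ |
| **Algorithm 2** | $\mathrm{poly}(d,H)\sqrt T$ | nonstationary | $d\log\log T$ | not claimed |
| **Lower bound** | $\mathrm{poly}(d)\sqrt T$ | stationary | $\Omega(d^2\log\log T)$ | |
| **Lower bound** | $\mathrm{poly}(d)\sqrt T$ | nonstationary | $\Omega(d\log\log T)$ | |

### 1.1 Related Work

**Clipped Value Iteration.** Span truncation appears in Fruit et al. [4] and was brought to linear MDPs in [7]. That paper suggests clipping with the visited states only. Hong and Tewari [8] realize this with an algorithm that plans at every step. We obtain a stationary policy from a maximum of shifted iterates. For monotone operators this device is classical in nonlinear Perron–Frobenius theory [6]; see also [2].

**Rare Policy Switches.** Doubly logarithmic switching is known for multi-armed bandits [3, 15] and episodic tabular MDPs [12]. For episodic linear MDPs, determinant doubling gives logarithmically many switches [5, 16], and Hu et al. [9] obtain $T^{3/4}$ regret with doubly logarithmically many oracle calls. In linear bandits, Ruan et al. [13] show that $O(\log\log T)$ randomized policies suffice for i.i.d. contexts, while adversarial contexts require $\Omega(d\log T/\log(d\log T))$. Our states need not mix at all, but we show that low rank alone prevents them from acting like adversarial contexts. From [13] we borrow the use of a design for each context, and of features that grow in scale in the lower bound. Our weighting of the design by estimated gaps is akin to that of [18].

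## 2 Preliminaries

**Notations.** We write $\|x\|_A^2=x^\top Ax$, $x^+=\max\{x,0\}$, $\mathrm{sp}(f)=\sup f-\inf f$ and $Pf(s,a)=\int f(s')P(ds'|s,a)$. A function of $s$ is also viewed as a function of $(s,a)$. All unnamed constants are absolute. We fix $T\ge16$ and $\delta\in(0,1)$, and put $\iota=\log(2dT/\delta)$ and $N=\lceil\sqrt T\rceil$.

### 2.1 Infinite-Horizon Average-Reward Linear MDPs

The state space is measurable, and there are $A<\infty$ actions. At step $t$ the learner sees $s_t$ and plays $a_t$. It observes a reward $r_t\in[0,1]$ with conditional mean $r(s_t,a_t)$ and a state $s_{t+1}\sim P(\cdot|s_t,a_t)$. The known deterministic rewards of [7] are a special case.

**Assumption 1 (Bellman optimality equation).** There are $J^*$ and a bounded $v^*$ with $J^*+v^*(s)=\max_a\{r+Pv^*\}(s,a)$ for all $s$. The learner knows a number $H\ge1+\mathrm{sp}(v^*)$.

**Assumption 2 (Linear MDP [10]).** For a known feature map with $\|\varphi\|_2\le1$, we have $r=\langle\varphi,\theta\rangle$ and $P(\cdot|s,a)=\langle\varphi(s,a),\mu(\cdot)\rangle$. The unknown parameters satisfy $\|\theta\|_2\le\sqrt d$ and $\|\int f\,d\mu\|_2\le\sqrt d\,\|f\|_\infty$.

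We normalize $1\le v^*\le H$. The regret is $R_T=\sum_{t\le T}(J^*-r(s_t,a_t))$. The gap $\Delta\ge0$ is defined by
$$J^*-r=\Delta+Pv^*-v^*.\tag{1}$$

### 2.2 Plans

A *plan* is a map $(t,s)\mapsto a$. It is *stationary* if it does not depend on $t$. Before any step, the learner may replace its plan, using the whole history and private randomness. An *episode* is a period during which one plan is in force, and $K$ is the number of episodes. A randomized policy becomes a nonstationary plan once its random seeds are drawn in advance.

Episode $k$ starts at time $t_k$ and has length $n_k$. We write $\mathsf S_k[f]$ for the sum of $f(s_t,a_t)$ over its steps. We also write $\varphi_t=\varphi(s_t,a_t)$ and $\Lambda_k=I+\sum_{t<t_k}\varphi_t\varphi_t^\top$.

### 2.3 Layered Clipping

For a large constant $c_\beta$, let
$$m=\lceil\log_25T\rceil,\qquad L=(m+1)H,\qquad\beta=c_\beta Ld\sqrt\iota,\qquad\tau_j=(2^j-1)\beta/T,$$
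$$\sigma(x)=\max\Big\{-1,\ \max_{0\le j\le m}\min\{x-\tau_j,\ (j+1)H\}\Big\}.$$
The term $j=0$ is ordinary clipping. The other terms offer a higher ceiling at a price of $\tau_j$ per step. The map $\sigma$ is nondecreasing and 1-Lipschitz, with values in $[-1,L]$.

**Lemma 1.** *For $-1\le x\le L+4\beta$, the clipping loss $\ell=x-\sigma(x)$ is nonnegative. Moreover:*

*(i) if $\sigma(x)>jH$, then $\ell\ge\tau_j$;*

*(ii) $\ell+\beta/T$ is within a factor of 2 of $(\beta/T)2^{\sigma(x)/H}$.*

*Proof.* If $\sigma(x)\le0$, then $\ell=0$. If $jH<\sigma(x)\le(j+1)H$, the maximum is attained at an index at least $j$, so $\ell\ge\tau_j$. For $j<m$, the term $j+1$ gives $\ell\le\tau_{j+1}$. For $j=m$, we have $\ell\le\max\{\tau_m,4\beta\}=\tau_m$. ∎

Define the bonus $b_k=\beta\|\varphi\|_{\Lambda_k^{-1}}$. For a trial gain $\rho$, define the backup
$$\mathcal Q_{k,\rho}f=\langle\varphi,\widehat w_k(f)\rangle+2b_k-\rho,\qquad\widehat w_k(f)=\Lambda_k^{-1}\sum_{t<t_k}\varphi_t\,(r_t+f(s_{t+1})).$$
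Call $f$ *admissible* if $f\ge0$ at $s_1,\dots,s_{t_k}$. Let $\mathcal V$ consist of the constant $L$, the functions
$$\sigma\big(\max_a\{\langle\varphi,w\rangle+2\beta\|\varphi\|_{\Sigma}\}-\rho\big),\qquad\|w\|_2\le(L+1)T,\quad0\preceq\Sigma\preceq I,\quad|\rho|\le1,$$
and their positive parts. The next two lemmas are proved in Appendix A.

**Lemma 2 (Concentration of backups).** *With probability at least $1-\delta/2$, for all $k$, $\rho$ and $f\in\mathcal V$,*
$$r+Pf+b_k-\rho\ \le\ \mathcal Q_{k,\rho}f\ \le\ r+Pf+3b_k-\rho.$$
*If $f$ is admissible, the lower bound also holds with $Pf^+$ in place of $Pf$.*

**Lemma 3 (Martingale bounds).** *Consider at most $T^{10}$ functions $f$, each determined at the start of some episode, and at most $T^{10}$ adapted sequences $X_t\in[0,1]$ with conditional means $\bar X_t$. With probability at least $1-\delta/2$, the following hold for all intervals $\mathcal I\subseteq\{1,\dots,T\}$.*

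*(a) If $f$ is determined by the start of $\mathcal I$, then $|\sum_{t\in\mathcal I}(Pf-f)(s_t,a_t)|=O(\mathrm{sp}(f)\sqrt{T\iota})$.*

*(b) Each of $\sum_{\mathcal I}X_t$ and $\sum_{\mathcal I}\bar X_t$ is at most twice the other plus $O(\iota)$.*

*(c) $\sum_{\mathcal I}\mathbb E[\varphi_t\varphi_t^\top\mid\text{history up to }a_{t-1}]\preceq O(d\iota)\,(I+\sum_{\mathcal I}\varphi_t\varphi_t^\top)$.*

Sections 3 and 4 work on these two events. Each algorithm has a parameter $M\ge T/d$ and a budget $B=\beta\sqrt M$ per episode. For large $c_\beta$, the bound in (a) is at most $B$ whenever $\mathrm{sp}(f)\le3L$.

## 3 Stationary Plans

**Challenges.** Value iteration need not converge, so no single iterate certifies its greedy policy. Also, a short episode makes the determinant grow quickly, but this limits the number of episodes to $o(\log T)$ only if later features are not much larger than earlier ones. An optimistic planner would normally find the large features first. A hard ceiling can hide them, and without resets they may be out of reach for a long time. Layered clipping lets us confine both effects to an exceptional set of states, which we then control by low rank.

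### 3.1 Algorithm

**Algorithm 1 (envelope value iteration).** Set $M=T/d$ and $\eta=(L+1)/N$. In episode $k$:

1. For a trial gain $\rho$, let $V_0=L$. For $n=1,\dots,N$, let $Q_n=\mathcal Q_{k,\rho}V_{n-1}$ and $V_n=\sigma(\max_aQ_n)$. *Accept* $\rho$ if every $V_n$ is admissible.
2. By bisection, find $\rho_k\in\{0,1/N,\dots,1\}$ such that $\rho_k$ is accepted and $\rho_k+1/N$ is not. Treat $0$ as accepted and $1+1/N$ as rejected. Keep the iterates for $\rho_k$.
3. At state $s$, take $n(s)\in\arg\max_{1\le n\le N}\{V_n(s)+n\eta\}$ and play $\pi_k(s)\in\arg\max_aQ_{n(s)}(s,a)$. Ties are broken in a fixed order.
4. End the episode once $\mathsf S_k[b_k]\ge B$.

The state selects which iterate to follow, where in [7] the clock does. No discount factor is used.

**Theorem 4.** *Under Assumptions 1 and 2, let $T\ge d\iota^2$. Algorithm 1 uses stationary plans, and with probability at least $1-\delta$,*
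$$R_T=O\big(H\sqrt{d^3T\iota}\,\log^2T\big),\qquad K=O\big(\min\{d\log T,\ d^2\log\log T\}\big).$$

For $T<d\iota^2$, any single policy satisfies this regret bound.

### 3.2 Computational Complexity

Planning evaluates the iterates only at visited states. In each episode, the bonuses cost $O(d^2AT)$ operations, and each of the $O(N\log T)$ backups costs $\widetilde O(dAT)$. Choosing an action costs $\widetilde O(d^2A+dAN)$. The total is $\widetilde O(d^2AT^{3/2}+d^3AT)$. The algorithm of [7] takes $\widetilde O(d^3A(S+T)T)$ operations on $S$ states.

### 3.3 Analysis

Let $\ell_k(s)=\max_aQ_{n(s)}(s,a)-V_{n(s)}(s)$ be the clipping loss of the selected iterate.

**Lemma 5 (Envelope).** *For every $k$, we have $\ell_k\ge0$ and $\mathsf S_k[(\rho_k-J^*)^++\ell_k+\Delta]\le8B$.*

*Proof.* If $\rho\le J^*$, then $V_n\ge v^*$ for all $n$ by induction. Indeed, $V_{n-1}\ge v^*$ gives $\max_aQ_n\ge v^*$, and $\sigma(x)\ge\min\{x,H\}$. So every such $\rho$ is accepted. Since $J^*\in[0,1]$, the gain $\rho_k$ passes the test in step 1, and $\rho_k\ge J^*-1/N$. Lemma 2 now gives
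$$r+PV_{n-1}^++b_k-\rho_k\le Q_n\le r+PV_{n-1}+3b_k-\rho_k.\tag{2}$$
In particular $-1\le Q_n\le L+4\beta$ at every state, visited or not, so $\ell_k\ge0$.

Let $\bar V=\max_{1\le n\le N}(V_n+n\eta)$. Since $V_0=L\le V_N+N\eta$, we have $V_{n-1}+(n-1)\eta\le\bar V$ for all $1\le n\le N$. Apply (2) with $n=n(s)$ and use the monotonicity of the true kernel $P$. At $(s,\pi_k(s))$ this gives
$$\bar V+\ell_k\le r+P\bar V+3b_k-\rho_k+\eta.$$
With $D=\bar V-v^*$, identity (1) turns this into
$$\rho_k-J^*+\ell_k+\Delta\le3b_k+\eta+PD-D.$$
Sum over the episode. The claim follows from $\mathsf S_k[b_k]\le2B$, $T(\eta+1/N)\le B$ and Lemma 3(a). ∎

**Bounding the Regret.** By (1) and Lemmas 3(a) and 5, $R_T\le9KB$. Call an episode *short* if it exhausts its budget and $n_k\le M$. At most $d+1$ episodes are not short. In a short episode, $\sum_t\|\varphi_t\|_{\Lambda_k^{-1}}\ge\sqrt M$, so $\sum_t\|\varphi_t\|^2_{\Lambda_k^{-1}}\ge1$. Lemma 10 in Appendix C gives $K=O(d\log T)$, and the regret bound follows.

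The doubly logarithmic bound rests on the next lemma. Outside a set where the clipping loss is large, the current bonus is small along *every future episode*.

**Lemma 6 (Exceptional sets).** *Fix $j\le m$. There are sets of states $E_1\supseteq E_2\supseteq\cdots$, with $E_k$ determined at time $t_k$, such that:*

*(i) if $\rho_k\le J^*+\tau_j$, then $\ell_k\ge\tau_j$ on $E_k$;*

*(ii) $\mathsf S_l[b_k\mathbf 1_{E_k^c}]\le2\tau_jn_l+9B$ for all $l\ge k$.*

*Proof.* Starting from $0$, iterate the monotone map
$$F\mapsto\min\Big\{(j+1)H,\ \big(\max_a\{b_k-\Delta-2\tau_j+PF\}\big)^+\Big\}.$$
By monotone convergence, the iterates increase to a fixed point $F_k$. Put $E_k=\{F_k=(j+1)H\}$. As $b_k$ decreases with $k$, so do $F_k$ and $E_k$.

The fixed-point equation off $E_k$, together with $PF_k\le F_k$ on $E_k$, gives for every action
$$b_k\mathbf 1_{E_k^c}\le\Delta+2\tau_j+F_k-PF_k.$$
Summing over episode $l$ and using Lemmas 3(a) and 5 proves (ii).

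For (i), let $Y=v^*-H+F_k\le(j+1)H$. We show by induction that the iterates of episode $k$ satisfy $V_n^+\ge Y$. This is clear for $n=0$, and at states where $F_k=0$. At any other state, some action satisfies $F_k\le b_k-\Delta-2\tau_j+PF_k$. For this action, (1) and (2) give
$$Y\le r+PY+b_k-J^*-2\tau_j\le Q_n-\tau_j.$$
The $j$-th term of $\sigma$ then yields $V_n\ge Y$, which completes the induction. On $E_k$ we have $Y>jH$, so Lemma 1(i) applies. ∎

**Levels.** Let $u_0=1$, $u_1=c_0d$ for a large constant $c_0$, and $u_{i+1}=u_i^2$ for $i\ge1$. In a short episode $k$, rank the steps by decreasing $\|\varphi_t\|_{\Lambda_k^{-1}}$. Group $i\ge1$ consists of the ranks in $(M/u_i,M/u_{i-1}]$. Only $O(\log\log T)$ groups can be nonempty.

Put $\alpha_1=1/2$ and $\alpha_i=u_{i-1}^{-1/4}$ for $i\ge2$. Since $\sum_i\alpha_i\le1$, the norms in some group $i$ sum to at least $\alpha_i\sqrt M$. Call the first such $i$ the *level* of the episode. Write $u=u_i$ and $g=\alpha_i^2u_{i-1}$, so that $g=1/4$ for $i=1$ and $g=u^{1/4}$ otherwise. Then $n_k>M/u$, and by Cauchy–Schwarz,
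$$\sum_{t\in\text{episode }k,\ t\notin Z}\|\varphi_t\|_{\Lambda_k^{-1}}^2\ge g\quad\text{whenever }|Z|\le M/u.\tag{3}$$

We claim that the level contains $O(d^2\log u/\log(1+g))$ episodes. If $u^4>M$, this follows from (3) and Lemma 10.

Suppose then that $u^4\le M$, which implies $\iota\le M/u^2$. As $\beta/T\le u^2B/M\le\beta$, some $j\le m$ has $u^2B/M\le\tau_j\le3u^2B/M$. Apply Lemma 6 with this $j$. For episodes $k\le l$ of the level, Lemma 5 gives $\rho_k-J^*\le8uB/M\le\tau_j$. Hence
$$\mathsf S_k[\mathbf 1_{E_k}]\le8M/u^2,\qquad\mathsf S_l\big[\|\varphi\|_{\Lambda_k^{-1}}\mathbf 1_{E_k^c}\big]\le7u^2\sqrt M.\tag{4}$$
Divide the episodes of the level into consecutive *blocks*. If a block starts with episode $k$, the next block starts at the first later episode of the level that visits $E_k$ more than $M/(2u)$ times.

**Bounding the Size of a Block.** Let a block start with episode $k$ and contain $n$ episodes. From each of them, discard the steps with $s_t\in E_k$ or $\|\varphi_t\|_{\Lambda_k^{-1}}>14u^3/\sqrt M$. By (4), at most $M/u$ steps are discarded per episode.

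Add the remaining matrices $\varphi_t\varphi_t^\top$ to $\Lambda_k$, one episode at a time. The running sum before episode $l$ is at most $\Lambda_l$. So (3) and Lemma 10 give
$$(1+g)^n\le(1+196\,u^6n/d)^d.$$
Since $g\ge1/4$, this forces $n=O(d\log u/\log(1+g))$.

**Bounding the Number of Blocks.** Suppose blocks start at $k_0<\dots<k_n$ with $n=6d$. For $1\le i\le n$, let $y_i=\mu(E_{k_{i-1}})$ and $z_i=\mathsf S_{k_i}[\varphi]/M$. Then
$$\langle y_i,z_{i'}\rangle=\mathsf S_{k_{i'}}[P\mathbf 1_{E_{k_{i-1}}}]/M.$$
By the definition of blocks and Lemma 3(b), $\langle y_i,z_i\rangle\ge1/(5u)$. For $i'<i$ we have $E_{k_{i-1}}\subseteq E_{k_{i'}}$. So (4) and Lemma 3(b), applied to the larger set, give $0\le\langle y_i,z_{i'}\rangle\le O(u^{-2})$. Since $u\ge c_0d$, Lemma 11 yields $u^{6d}\le u^{5d}$, a contradiction. There are therefore at most $6d$ blocks, which proves the claim.

Summing over levels gives $K=O(d^2\log(2d)+d^2\log\log T)$. This is the desired bound if $d\le\log T$. Otherwise $K=O(d\log T)=O(d^2)$. This proves Theorem 4. ∎

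## 4 Nonstationary Plans

The count above has two factors of $d$. One pays for new states, and the other for exploring directions one at a time. A nonstationary plan can mix actions, and this removes the second factor.

### 4.1 Algorithm

We use the Kiefer–Wolfowitz theorem [11]: every finite family $\psi_a\in\mathbb R^d$ admits a distribution $\nu$ with $\psi_a\psi_a^\top\preceq d\,\mathbb E_\nu[\psi\psi^\top]$ for all $a$. We call $\nu$ an optimal design.

**Algorithm 2.** Set $\kappa=(2dH\iota)^{c_1}$ for a large constant $c_1$, and $M=\kappa T$. If $T<\kappa$, keep one arbitrary plan. Otherwise, in episode $k$:

1. Take the largest $\rho_k\in\{-1/N,0,\dots,1\}$ for which the equations $Q_k=\mathcal Q_{k,\rho_k}V_k$ and $V_k=\sigma(\max_aQ_k)$ have a solution with $V_k$ admissible. Fix such a solution. If none exists, keep an arbitrary plan until time $T$.
2. Define the cost $c_k=b_k+\max_aQ_k-Q_k$ and the weight $\omega_k=(b_k/c_k)^2$.
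3. At state $s$, draw $a$ from an optimal design for the vectors $\sqrt{\omega_k(s,a)}\,\varphi(s,a)$. Play it with probability $\omega_k(s,a)$, and otherwise play a maximizer of $Q_k(s,\cdot)$. Call this policy $\pi_k$.
4. End the episode once $\mathsf S_k[c_k]\ge B$.

**Theorem 7.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, Algorithm 2 has $K=O(d\log\log T)$ and $R_T\le(2dH\iota)^{O(1)}\sqrt T$.*

### 4.2 Analysis

Assume $T\ge\kappa$, since the other case is trivial. The symbol $\lesssim$ hides fixed powers of $2dH\iota$. For large $c_1$, every such factor is at most $u^{0.001}$ whenever $u\ge\kappa/16$.

**The Fixed Point.** For each $\rho$, the map $w\mapsto\widehat w_k\big(\sigma(\max_a\{\langle\varphi,w\rangle+2b_k\}-\rho)\big)$ is continuous and preserves the ball of radius $(L+1)T$. Brouwer's theorem therefore gives a solution $(Q,V)$.

If $\rho<J^*$, Lemma 2 shows that $\xi=\inf(V-v^*)$ satisfies $\xi\ge\min\{\xi+J^*-\rho,0\}$. So $\xi\ge0$ and $V$ is admissible. Thus step 1 succeeds, and $\rho_k\ge J^*-1/N$.

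As before, $-1\le Q_k\le L+4\beta$. Hence $c_k\le6\beta$, and Lemma 1 applies to $\ell_k=\max_aQ_k-V_k$. With $D_k=V_k-v^*$, Lemma 2 and (1) give
$$-3c_k\ \le\ PD_k-D_k-(\rho_k-J^*+\ell_k+\Delta)\ \le\ -c_k.\tag{5}$$
Summing over the episode yields
$$\mathsf S_k\big[\,|\rho_k-J^*|+\ell_k+\Delta+|PD_k-D_k|\,\big]=O(B).\tag{6}$$
So $R_T=O(KB)$, and it remains to bound $K$.

**Three Estimates.** Call a transition in episode $k$ a *jump* if it changes $V_k$ by at least $2H$. A jump changes $D_k$ by at least 1, so its conditional probability is at most $P(D_k^2)-D_k^2-2D_k(PD_k-D_k)$. By (6) and Lemma 3(a),
$$\mathsf S_k[P(\text{jump})]\lesssim\sqrt M.\tag{7}$$

Next let $\lambda_k(s)=\mathbb E_{a\sim\pi_k}\|\varphi(s,a)\|^2_{\Lambda_{k+1}^{-1}}\le1$. Apply Lemma 3(c) to the episode without its first step, and take the trace against $\Lambda_{k+1}^{-1}$. This gives
$$\mathsf S_k[P\lambda_k]\lesssim1.\tag{8}$$

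Finally let $x_k(s)=\max_ab_k^2/c_k\le\beta$. Step 3 ensures $\mathbb E_{\pi_k}c_k\le2x_k$. It also ensures $\omega_k\varphi\varphi^\top\preceq d\,\mathbb E_{\pi_k}[\varphi\varphi^\top]$ for every action. The latter implies $x_k^2\le d\,\mathbb E_{\pi_k}b_k^2$. For $l>k$ it also implies $b_l^2\le b_lb_k\le\beta\sqrt{d\lambda_k}\,c_k$. Therefore
$$x_l^2\le d^{3/2}\beta\sqrt{\lambda_k}\ \mathbb E_{\pi_l}c_k\qquad(l>k).\tag{9}$$

**Types of Episodes.** An episode that exhausts its budget has $\mathsf S_k[x_k]\ge B/8$ by Lemma 3(b). Steps with $x_k<\kappa B/(16M)$ contribute at most $B/16$. Split the other steps into $O(\log T)$ dyadic ranges of $x_k$, and take the range that contributes most. Rounding down, we find $u\in\{(\kappa/16)^{1.01^i}:i\ge0\}$ such that at least $M/u^{1.02}$ steps have $x_k\ge uB/M$. Call these steps *heavy*. There are $O(\log\log T)$ possible values of $u$.

If $u>M^{1/4}$, then $x_k^2\le d\,\mathbb E_{\pi_k}b_k^2$ and Lemma 3(b) give $\mathsf S_k[\|\varphi\|^2_{\Lambda_k^{-1}}]\ge\sqrt u\ge T^{1/8}$. By Lemma 10, there are $O(d)$ such episodes in total. Assume now that $u\le M^{1/4}$.

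Define $v_k$ by $(\beta/T)2^{v_k/H}=B/n_k$, and put $W_k=\max\{V_k,v_k\}$. Lemma 1(ii) and (6) give
$$\mathsf S_k\big[(\beta/T)2^{W_k/H}\big]=O(B).\tag{10}$$
So at all but $O(M/u^2)$ steps, the summand lies in $[B/M,u^2B/M]$. At these steps, $v_k$ and $W_k$ lie in an interval of length $2H\log_2u$ that depends only on $u$.

Cut this interval into 200 pieces of length $\gamma=0.01H\log_2u$. One piece $[y'-\gamma,y']$ contains $v_k$. One piece $[y-\gamma,y]$ contains $W_k(s_t)$ for at least $M/u^{1.03}$ heavy steps, which we call *selected*. The *type* of the episode is $(u,y,y')$, with choices made by a fixed rule. There are $O(\log\log T)$ types. Suppose that one type has $5d$ episodes, and consider only its first $5d$.

**Comparing Two Episodes.** Let $k<l$ be two of them. Put
$$U=\max\{D_l,y'\},\qquad\Psi=(U-D_k+\gamma+6H)^+,\qquad\mathcal R=\{\Psi>0\}.$$
By (5), $PU-U\ge-3c_l-1/N$. Using (5) for episode $k$ and the convexity of the positive part,
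$$c_k\mathbf 1_{\mathcal R}\le|\rho_k-J^*|+\ell_k\mathbf 1_{\mathcal R}+\Delta+3c_l+1/N+P\Psi-\Psi.$$
On $\mathcal R$ we have $V_k\le W_l+2\gamma+7H$. So Lemma 1(ii) and (10) give $\mathsf S_l[\ell_k\mathbf 1_{\mathcal R}]=O(u^{0.02}B)$. Also $n_l\le u^{0.01}n_k$, so (6) gives $n_l|\rho_k-J^*|=O(u^{0.01}B)$. Summing over episode $l$ and using Lemma 3,
$$\mathsf S_l[\mathbf 1_{\mathcal R}\,\mathbb E_{\pi_l}c_k]=O(u^{0.02}B).\tag{11}$$

Say that episode $k$ *covers* $s$ if $V_k(s)\le y+4H$ and $\lambda_k(s)\le u^{1.8}/M$. Consider a selected step of episode $l$ whose state is covered by $k$. This state lies in $\mathcal R$, because $U\ge W_l-H\ge y-\gamma-H$ there. By (9), it has $\mathbb E_{\pi_l}c_k\ge d^{-3/2}u^{1.1}B/M$. By (11), the number of such steps is $\lesssim M/u^{1.08}$.

**Bounding the Number of Episodes.** Let $G_l$ be the set of states with $V_l\le y$ that no earlier episode of the type covers. For each fixed type, $G_l$ is determined at time $t_l$. We have just shown that episode $l$ visits it at least $M/(2u^{1.03})$ times. Let $z_k=\mathsf S_k[\varphi\,\mathbf 1\{V_k\le y+2H\}]/M$.

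A transition from $\{V_l>y+2H\}$ into $G_l$ is a jump. So Lemma 3(b), (7) and $\sqrt M\le M/u^2$ give $\langle\mu(G_l),z_l\rangle\ge u^{-1.1}$.

For $k<l$, a transition from $\{V_k\le y+2H\}$ into $G_l$ either is a jump or ends where $\lambda_k>u^{1.8}/M$. So (7) and (8) give $0\le\langle\mu(G_l),z_k\rangle\le u^{-1.7}$.

Lemma 11 now yields $u^{5d}\le u^{4d}$, a contradiction. Each type therefore has fewer than $5d$ episodes, which proves Theorem 7. ∎

## 5 Lower Bounds

**Theorem 8.** *Let $d$ exceed an absolute constant, let $\kappa\ge d$ be an integer, and suppose $\Gamma=\log T/\log\kappa\ge56$. Consider a learner with $\mathbb E R_T\le\kappa\sqrt T$ on all instances of Assumptions 1 and 2 with $J^*=1/2$ and $\mathrm{sp}(v^*)\le1$. On some such instance,*
$$\mathbb E K=\Omega\big(d\log(1+\Gamma/d)\big).$$
*If its plans are stationary, then on some such instance,*
$$\mathbb E K=\Omega\big(d^2\log(1+\Gamma/d)\big).$$
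*For instances with known deterministic rewards, the corresponding bounds are $\Omega(\log\Gamma)$ and $\Omega(d\log\Gamma)$.*

The proof is in Appendix B. The instance passes through order $d$ phases that reuse the same feature coordinates at growing scales. All phases share one optimal gain, which keeps the span bounded. This rules out the usual bandit argument [15], which raises the mean of a neglected arm. We instead hide the best action in a Cantor set whose digits can only be learned in order.

**Corollary 9.** *Let $c$ be a large absolute constant, let $d$ be large, and let $\log T\ge d^2$. Consider learners with $\mathbb E R_T\le(d\log T)^c\sqrt T$ whenever $\mathrm{sp}(v^*)\le1$. The least worst-case value of $\mathbb E K$ is $\Theta(d^2\log\log T)$ for stationary plans and $\Theta(d\log\log T)$ for arbitrary plans.*

*Proof.* Use Theorems 4 and 7 with $H=2$ and $\delta=1/T$. In Theorem 8 take $\kappa=\lceil(d\log T)^c\rceil$, so that $\Gamma/d=\Omega(\sqrt{\log T}/\log\log T)$. ∎

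## 6 Conclusion

Stationary policies suffice for efficient learning of average-reward linear MDPs, and doubly logarithmically many are enough. With noisy rewards, nonstationary plans reduce this number by exactly a factor of order $d$.

Two questions remain open. With known rewards, our bounds match in $T$ but differ by a factor of $d$. Also, Algorithm 2 solves a fixed-point problem and has a large polynomial factor in its regret. We do not know whether its number of plans is compatible with the regret and running time of Algorithm 1.

## A Concentration Bounds

**Proof of Lemma 2.** We follow the covering argument of [10]. For fixed $f$, the noise $\varepsilon_t=r_t+f(s_{t+1})-(r+Pf)(s_t,a_t)$ is conditionally centered and $L$-subgaussian. By [1, Theorem 1], with probability $1-\delta'$, for all $k$,
$$\Big\|\sum_{t<t_k}\varphi_t\varepsilon_t\Big\|^2_{\Lambda_k^{-1}}\le2L^2\log\big(\sqrt{\det\Lambda_k}/\delta'\big).$$

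Discretize $w$ and $\rho$ at scale $L/(3T)$, and $\Sigma$ at scale $(L/(6\beta T))^2$ in Frobenius norm. Since $\sigma$ is 1-Lipschitz, this gives an $(L/T)$-net of $\mathcal V$ of log-size $O(d^2(\iota+\log c_\beta))$. Passing to the net changes the norm above by at most $2L$. The ridge bias is at most $\|\theta+\int f\,d\mu\|_2\le2L\sqrt d$. A union bound gives
$$|\langle\varphi,\widehat w_k(f)\rangle-r-Pf|\le O\big(Ld\sqrt{\iota+\log c_\beta}\big)\|\varphi\|_{\Lambda_k^{-1}}\le b_k$$
for large $c_\beta$. If $f$ is admissible, then $\widehat w_k(f)=\widehat w_k(f^+)$, which gives the last claim. ∎

**Proof of Lemma 3.** Part (a) is the Azuma–Hoeffding inequality followed by telescoping. For (b), the exponentials of $\sum(X_t-2\bar X_t)$ and $\sum(\bar X_t/2-X_t)$ are supermartingales, so Markov's inequality applies. For (c), use the second supermartingale with $X_t=\langle e,\varphi_t\rangle^2$, where $e$ ranges over a $(1/T)$-net of the unit sphere of size at most $(3T)^d$. Passing to the net costs $O(1)$. In each case, take a union bound over the intervals and the given objects. ∎

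## B Proof of Theorem 8

Notation in this appendix is local. Let $n=\lfloor d/4\rfloor$. If $\Gamma\le56n$, set $h=1$ and $p=\lfloor\Gamma/56\rfloor$. Otherwise set $p=n$ and $h=\lfloor\log_7(\Gamma/(8n))\rfloor$. In both cases,
$$1\le p\le n,\qquad8p\,7^h\le\Gamma,\qquad ph=\Omega(d\log(1+\Gamma/d)).$$
We construct a random instance on which, with probability at least $1/2$, $K\ge ph$ for arbitrary plans and $K\ge phn/10$ for stationary plans.

Put $\epsilon=1/(\kappa^2\sqrt T)$, $w_h=\kappa^2$ and $w_j=w_{j+1}^7$ for $j<h$. Then $w_1^{14p}\le\sqrt T$.

### B.1 A Loss That Reveals One Level at a Time

A *word* is $y=(y_1,\dots,y_h)$, where $y_j\in\{0,\dots,w_j-1\}$ is its digit at level $j$. Set
$$\gamma_1=\epsilon w_1^5,\quad\gamma_{j+1}=\frac{\gamma_j}{2w_{j+1}},\quad\alpha_j=\frac{\epsilon w_j^4}{\gamma_j},\quad X(y)=\sum_j\alpha_jy_j,\quad Y(y)=\sum_j\gamma_jy_j.$$
We have $w_{j+1}\alpha_{j+1}\le\alpha_j/2$ and $w_{j+1}\gamma_{j+1}=\gamma_j/2$. Hence $X\in[0,1]$ and $Y\in[0,\epsilon w_1^6]$, and both increase in lexicographic order. If two words first differ at level $j$, their $X$-values differ by an amount in $[\alpha_j/2,w_j\alpha_j]$, and their $Y$-values by an amount in $[\gamma_j/2,w_j\gamma_j]$.

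Let $f$ be the convex function with $f(0)=0$ whose derivative linearly interpolates the points $(X(y),Y(y))$. Define
$$D(y,y')=\int_{X(y)}^{X(y')}\big(f'(z)-Y(y)\big)\,dz\ge0.$$
If $y$ and $y'$ first differ at level $j$, then
$$\epsilon w_j^4/8\le D(y,y')\le\epsilon w_j^6.$$
The upper bound is immediate. For the lower bound, the range of integration contains a gap between two consecutive words that first differ at level $j$. This gap has length at least $\alpha_j/2$, and across it $f'$ changes linearly by at least $\gamma_j/2$.

If $y$ and $y'$ agree before level $j<h$, then zeroing the digits of $y'$ after level $j$ changes $D$ by at most
$$w_j\gamma_j\cdot w_{j+1}\alpha_{j+1}=2\epsilon w_jw_{j+1}^6\le\epsilon w_j^2/n.$$

An *action* $x$ and a *secret* $\xi$ are $n$-tuples of words, and $X,Y$ act on them coordinatewise. Put $\mathsf L(x,\xi)=\sum_{a\le n}D(x_a,\xi_a)$. The *depth* of $x\ne\xi$ is the first level at which some coordinate differs from $\xi$.

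For $x$ of depth $j$, define $\widetilde{\mathsf L}(x,\xi)$ by zeroing the digits of $\xi$ after level $j$ and then rounding $\mathsf L$ down to a multiple of $\epsilon w_j^2$. Set $\widetilde{\mathsf L}(\xi,\xi)=0$. At depth $j$,
$$\mathsf L\ge\epsilon w_j^4/8,\qquad|\mathsf L-\widetilde{\mathsf L}|\le2\epsilon w_j^2,\qquad0\le\widetilde{\mathsf L}\le n\epsilon w_j^6.\tag{12}$$
So at depth $j$, $\widetilde{\mathsf L}$ takes at most $w_j^5$ values and does not depend on deeper digits of $\xi$.

### B.2 The Instance

Draw independent uniform secrets $\xi^1,\dots,\xi^p$. A state of *phase* $i\le p$ is any list of $i-1$ possible secrets. The *true* state of phase $i$ is $o_i=(\xi^1,\dots,\xi^{i-1})$, and $o_{p+1}=o_1=s_1$. From any state of phase $i$, a coin with heads probability $q=\kappa^2/T$ is tossed. The next state is $o_{i+1}$ on heads and $o_i$ otherwise. The periods between heads are called *sojourns*.

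Let $\zeta=w_1^{-7}$ and $\vartheta=\sum_{i\le p}\zeta^iX(\xi^i)$. For a state $s$, let $z(s)$ be the same sum over the secrets listed in $s$. Put $g(x)=\sum_af(X(x_a))-\langle Y(x),X(x)\rangle$. In phase $i$, rewards are Bernoulli with mean
$$r(s,x)=\tfrac12+c_i+g(x)+\zeta^{-i}\langle Y(x),\vartheta-z(s)\rangle,$$
where $c_i$ is chosen to make $\max_xr(o_i,x)=1/2$. Since $n\epsilon w_1^6\zeta^{-p}\le1/\kappa$, each of the last three terms is $O(1/\kappa)$ at every state.

With $e_i$ the unit vectors of $\mathbb R^p$, take
$$\varphi(s,x)=\big(\tfrac12e_i,\ \zeta^{-i}Y(x),\ \tfrac12+g(x)-\zeta^{-i}\langle Y(x),z(s)\rangle\big),\qquad\theta=(2c,\vartheta,1),$$
padded with zeros to dimension $d$. Take $\mu_i=2(1-q)\delta_{o_i}+2q\delta_{o_{i+1}}$ for $i\le p$, and let the other measures vanish.

The feature map does not depend on the draw, and Assumption 2 holds with $\|\theta\|_2\le2$. Assumption 1 holds with $J^*=1/2$ and $v^*=\max_xr-1/2$, because $Pv^*=0$.

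### B.3 An Idealized Process

At the state $o_i$, the vector $\zeta^{-i}(\vartheta-z)-X(\xi^i)$ lies in $[0,2\zeta]^n$. So $r(o_i,x)$ equals a constant, minus $\mathsf L(x,\xi^i)$, plus a term in $[0,\epsilon]$. Thus $\xi^i$ is the best action and $|\Delta-\mathsf L|\le\epsilon$. By (12), an action of depth $j$ satisfies
$$\Delta\ge\epsilon w_j^4/9,\qquad(\Delta-\widetilde{\mathsf L})^2\le81\epsilon\Delta.$$

With probability $1-O(1/\kappa)$, the first $p$ sojourns end by time $T$ and each lasts at least $T/\kappa^4$ steps. Playing wrong actions for half of such a sojourn costs at least $\kappa^2\sqrt T/18$. By Markov's inequality, with probability $1-O(1/\kappa)$,
$$\text{for every }i\le p,\text{ the action }\xi^i\text{ is played at least }T/\kappa^5\text{ times in sojourn }i.\tag{13}$$

The *ideal process* replaces the mean reward $1/2-\Delta$ by $1/2-\widetilde{\mathsf L}$. For Bernoulli means in $[1/4,1/2]$, the KL divergence is at most six times their squared difference. By the chain rule, the KL divergence from the real process to the ideal one is at most $486\,\epsilon\,\mathbb E\sum_t\Delta(s_t,a_t)\le486/\kappa$. By Pinsker's inequality, the joint laws of the secrets, coins, learner's randomness and history are within $O(\kappa^{-1/2})$ in total variation.

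It now suffices to show that in the ideal process, outside an event of probability $O(1/\kappa)$, statement (13) implies the claimed bounds on $K$.

### B.4 Counting Plans

Fix a sojourn $i$ and a level $j$. Call an action *$j$-correct* if it agrees with $\xi^i$ at all levels up to $j$. Every action is $0$-correct.

**Stationary Plans.** Condition on the learner's randomness, the coins, the uniform variables that generate the rewards, the earlier secrets, and the digits of $\xi^i$ before level $j$. Until a $j$-correct action is played in sojourn $i$, the history is determined by the values $\widetilde{\mathsf L}$ of the distinct depth-$j$ actions tried, in order. Each sequence of values determines the next new $(j-1)$-correct action.

There are at most $2w_j^{n/2}$ sequences of length at most $n/10$. The level-$j$ digits are uniform on $w_j^n$ possibilities. So the probability of playing a $j$-correct action after at most $n/10$ distinct depth-$j$ actions is at most $2w_j^{-n/2}$. These probabilities sum to $O(1/\kappa)$ over all $(i,j)$.

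Outside these events, (13) forces more than $hn/10$ distinct wrong actions in each sojourn, in addition to $\xi^i$. The state is constant during a sojourn, so each change of action needs a new plan. Hence $K\ge phn/10$.

**Arbitrary Plans.** Let $N_j=\lceil T/w_j^{13}\rceil$ for $j\le h$, and $N_{h+1}=\lceil T/\kappa^5\rceil$. Let $T_j$ be the time of the $N_j$-th play of a $(j-1)$-correct action in sojourn $i$. These times are nondecreasing in $j$, and they are finite under (13).

At time $T_j$, list the actions played so far in the sojourn. Append those that the current plan prescribes at $o_i$ for all later times. Let $\mathcal B$ be the event that $T_j$ is finite and at least $N_{j+1}$ entries of the list are $j$-correct. If $T_{j+1}$ is finite and $\mathcal B$ fails, the plan must be replaced during $(T_j,T_{j+1}]$.

To bound $\Pr(\mathcal B)$, change the mean reward to $1/2$ for the first $N_j$ plays of $(j-1)$-correct actions in the sojourn. By (12), the resulting KL divergence is at most $6N_j(n\epsilon w_j^6)^2\le12/(\kappa^2w_j)$. After this change, the list is independent of the level-$j$ digits, so its expected number of $j$-correct entries is at most $Tw_j^{-n}$. Since $N_{j+1}\ge T/w_j^3$,
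$$\Pr(\mathcal B)\le w_j^{3-n}+3/(\kappa\sqrt{w_j}).$$
These bounds sum to $O(1/\kappa)$ over all $(i,j)$. Outside these events, (13) gives $K\ge ph$.

### B.5 Known Rewards

Take $p=1$ and $h=\lfloor\log_7(\Gamma/8)\rfloor$. The instance above then has one state. Write $\bar r(x)=\langle\bar\varphi(x),\bar\theta\rangle$ for its mean reward.

Define a new MDP on $\{0,1\}$ with $s_1=0$, known reward $r(s,x)=s$, and $P(1|s,x)=\bar r(x)$. It is linear with
$$\varphi=\tfrac12(\bar\varphi(x),1,s),\quad\theta=(0,0,2),\quad\mu(\{1\})=2(\bar\theta,0,0),\quad\mu(\{0\})=2(-\bar\theta,1,0).$$
It has $J^*=1/2$, $v^*(s)=s$ and the same gaps. By (1), $\mathbb E\sum_t\Delta(s_t,a_t)\le\mathbb E R_T$.

The next state now plays the role of the Bernoulli reward, and the argument needs only two changes. A stationary plan uses up to two actions, and the list in B.4 has up to $2T$ entries. We obtain $K\ge hn/20$ for stationary plans and $K\ge h$ for arbitrary plans, with probability at least $1/2$. ∎

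## C Other Technical Lemmas

Both lemmas are forms of the elliptical potential argument [1, 14].

**Lemma 10.** *Let $A_0\succ0$ be a $d\times d$ matrix, and let $A_i=A_{i-1}+X_i$ with $X_i\succeq0$. Then*
$$\prod_{i\le n}\big(1+\mathrm{tr}(A_{i-1}^{-1}X_i)\big)\le\Big(1+\tfrac1d\sum_{i\le n}\mathrm{tr}(A_0^{-1}X_i)\Big)^d.$$

*Proof.* Since $\det(I+X)\ge1+\mathrm{tr}X$ for $X\succeq0$, the left side is at most $\det A_n/\det A_0$. By the AM–GM inequality, this ratio is at most the right side. ∎

**Lemma 11.** *Let $y_i,z_i\in\mathbb R^d$ for $i\le n$, with $\|y_i\|_2\le\sqrt d$ and $\|z_i\|_2\le1$. Let $a,\varepsilon>0$. Suppose $\langle y_i,z_i\rangle\ge a$ for all $i$, and $|\langle y_i,z_{i'}\rangle|\le\varepsilon$ for all $i'<i$. Then*
$$\big(a^2/(n\varepsilon^2)\big)^n\le(1+n/\varepsilon^2)^d.$$

*Proof.* Take $A_0=(\varepsilon^2/d)I$ and $X_i=z_iz_i^\top$. Then $\|y_i\|^2_{A_{i-1}}\le n\varepsilon^2$. Cauchy–Schwarz gives $\|z_i\|^2_{A_{i-1}^{-1}}\ge a^2/(n\varepsilon^2)$, and Lemma 10 applies. ∎
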